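# Optimistic Policy Optimization via One Exponential Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

OPTIMIST (Papini et al., 2019) is an optimistic policy search algorithm built on truncated multiple importance sampling. Its analysis consists of a concentration theorem and three regret theorems. We prove the concentration theorem from one scalar inequality, with smaller constants and for payoffs of either sign. The regret theorems cannot be proved as stated: we give instances that satisfy their assumptions and violate their conclusions. We then change the estimator so that each sample is weighted against the policy that generated it, and we maximize over a finite net when the parameter space is continuous. For this variant, one short argument gives all three regret bounds, under the original assumptions and with a smaller constant. For the unmodified algorithm on $K$ arms, we recover $\widetilde{\mathcal O}(\sqrt T)$ regret with an extra factor of order $K$.

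## 1. Introduction

Online policy optimization asks an agent to perform well while it is still learning. Different policies generate overlapping sets of trajectories, so the data collected by one policy can be used to evaluate the others. Papini et al. (2019) turned this observation into an upper confidence bound algorithm, OPTIMIST. We call their Theorems 1–4 P1–P4. Theorem P1 is a concentration inequality for the truncated balance heuristic. Theorems P2, P3 and P4 bound the regret on discrete, compact and discretized arm sets. The published argument consists of a bias bound, a variance bound, Bernstein's inequality and three regret computations.

This argument has a gap. Theorem P1 concerns sampling distributions that are fixed in advance, but it is applied to distributions that the algorithm selects from the data (see equations (40) and (58) of that paper). Under the balance heuristic, the weight of a sample depends on the arms played *after* it. We show that later choices can erase almost all the observed reward.

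In this work, we obtain the following results.

- **P1 holds at full strength.** It follows in a few lines from a scalar inequality and Markov's inequality (Theorem 1).
- **P2–P4 are false as stated** (Theorem 4). We therefore do not prove them for the original algorithm.
- **Their bounds hold for a modified algorithm.** The assumptions and confidence schedules are unchanged, and the constant $2\sqrt2+\frac53$ improves to $4$ (Theorem 2 and Corollaries 1–3).
- **The original algorithm keeps the claimed rate in $T$ on each fixed finite arm set**, with a worse dependence on the number of arms (Theorem 3).

Section 2 fixes the notation and Section 3 treats estimation. Sections 4 and 5 describe the problem and the algorithms, whose regret is studied in Section 6. Section 7 discusses earlier work. All proofs are in Appendix A, and none uses a result of Papini et al. (2019).

## 2. Preliminaries

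Densities and integrals refer to a common measure on a space $\mathcal Z$. Throughout, $f:\mathcal Z\to\mathbb R$ is measurable with $0<\|f\|_\infty<\infty$, and
$$\delta\in(0,1),\qquad \epsilon\in(0,1],\qquad a:=\frac{\epsilon}{1+\epsilon}.$$
For densities $p\ll r$, the exponentiated Rényi divergence $d_{1+\epsilon}(p\|r)\ge1$ is defined by
$$d_{1+\epsilon}(p\|r)^\epsilon=\int (p/r)^{1+\epsilon}\,r.$$
When it is finite, the truncation threshold of Papini et al. (2019) for $N$ samples and log-confidence $\ell>0$ is
$$M_{N,\ell}(p\|r):=\left(\frac{N\,d_{1+\epsilon}(p\|r)^\epsilon}{\ell}\right)^{\frac1{1+\epsilon}}.$$
Write $M$ for this threshold and $u=p/(Mr)$ for the rescaled importance weight. The definitions give
$$\int uf\,r=\frac1M\int fp,\qquad \int u^{1+\epsilon}\,r=\frac{\ell}{N},\qquad \frac{M\ell}{N}=\left(\frac{d_{1+\epsilon}(p\|r)\,\ell}{N}\right)^{a}.\tag{1}$$

## 3. Robust Importance Sampling Estimation

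In this section, we compare the exponential moment of a truncated sample directly with the mean of the *untruncated* one. No separate analysis of bias or variance is then needed, and the samples may be dependent.

**Lemma 1.** *Let $z_0,\dots,z_{N-1}$ be random outcomes, and let $q_k$ be the conditional density of $z_k$ given $z_0,\dots,z_{k-1}$. Let $u_k:\mathcal Z\to[0,\infty)$ be determined by $z_0,\dots,z_{k-1}$, with $\int u_k^{1+\epsilon}q_k<\infty$. Let $g:\mathcal Z\to[-1,1]$. Then, with probability at least $1-\delta$,*
$$\sum_k\min\{1,u_k(z_k)\}\,g(z_k)\le\sum_k\int\left(u_kg+\gamma\,u_k^{1+\epsilon}\right)q_k+\log\frac1\delta,\tag{2}$$
*where $\gamma=1$. If $g\ge0$, the same holds with $\gamma=e-2$.*

The first consequence is concentration for the truncated balance heuristic.

**Theorem 1.** *Let $z_k\sim q_k$, $0\le k<N$, be independent, where the $q_k$ are fixed and may repeat. Let $\Phi=\frac1N\sum_kq_k$, and let $p\ll\Phi$ satisfy $d_{1+\epsilon}(p\|\Phi)<\infty$. With $\ell=\log\frac1\delta$ and $M=M_{N,\ell}(p\|\Phi)$, define*
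$$\mu=\int fp,\qquad \breve\mu=\frac1N\sum_k\min\left\{M,\frac{p(z_k)}{\Phi(z_k)}\right\}f(z_k),\qquad b=\|f\|_\infty\left(\frac{d_{1+\epsilon}(p\|\Phi)\,\ell}{N}\right)^{a}.$$
*Each of the inequalities $\breve\mu\le\mu+2b$ and $\breve\mu\ge\mu-2b$ holds with probability at least $1-\delta$. If $f\ge0$, the first improves to $\breve\mu\le\mu+(e-1)b$.*

Theorem P1 assumes $f\ge0$. Its upper constant is $\sqrt2+\frac13>e-1$, and its lower constant is $\sqrt2+\frac43>2$. Its hypothesis $d_{1+\epsilon}(p\|q_k)<\infty$ implies ours because $\Phi\ge q_k/N$. Thus Theorem 1 contains P1.

## 4. Problem Formalization

Each arm $x\in\mathcal X$ has a known density $p_x$ and expected payoff $\mu(x)=\int fp_x$. At round $t=0,\dots,T$, the learner chooses $x_t$, draws $z_t\sim p_{x_t}$, and observes $z_t$ and $f(z_t)$. In policy optimization, arms are policies, outcomes are trajectories, and $f$ is the return. For an optimal arm $x^*$, let
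$$\Delta_t=\mu(x^*)-\mu(x_t),\qquad \mathit{Regret}(T)=\sum_{t=0}^T\Delta_t,\qquad \Phi_t=\frac1t\sum_{k<t}p_{x_k}.$$

**Assumption 1.** *For all $x,x'\in\mathcal X$, we have $p_x\ll p_{x'}$ and $d_{1+\epsilon}(p_x\|p_{x'})\le v_\epsilon<\infty$.*

This is the case $t=1$ of the original assumption $d_{1+\epsilon}(p_x\|\Phi_t)\le v_\epsilon$. The two are equivalent, by convexity of $r\mapsto r^{-\epsilon}$. For continuous arm sets, we also use the original regularity assumption.

**Assumption 2.** *The set $\mathcal X\subseteq[-D,D]^d$ is compact, and $|\mu(x)-\mu(x')|\le L\|x-x'\|_1$ for all $x,x'\in\mathcal X$.*

## 5. Algorithms

The original algorithm and its variant share one template. Fix a nonincreasing confidence schedule $\delta_t\in(0,1)$ and put $\ell_t=\log(1/\delta_t)$. At round $t\geq 1$, assign a reference density $r_k$ to each past sample $z_k$. For an arm $x$, let
$$M_k=M_{t,\ell_t}(p_x\|r_k),\qquad W=\sum_{k<t}\frac1{M_k},$$
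and define the estimate and the bonus
$$\breve\mu_t(x)=\frac1W\sum_{k<t}\min\left\{1,\frac{p_x(z_k)}{M_k\,r_k(z_k)}\right\}f(z_k),\qquad b_t(x)=\frac{\|f\|_\infty\,\ell_t}{W}.\tag{3}$$
Starting from an arbitrary $x_0$, the learner plays a maximizer of the index
$$B_t(x)=\breve\mu_t(x)+c\,b_t(x)$$
over a prescribed set $\mathcal X_t\subseteq\mathcal X$, with any deterministic rule for ties.

**Algorithm 1 (OPTIMIST).** Take $r_k=\Phi_t$ and $c=\sqrt2+\frac43$. Then (3) gives the estimator and the width of Theorem 1. Theorems P2 and P3 concern $\mathcal X_t=\mathcal X$, and P4 concerns a grid.

**Algorithm 2 (predictable variant).** Take $r_k=p_{x_k}$, $c=2$, and finite sets $\mathcal X_t$. The function applied to $z_k$ inside the sum in (3) is now determined before $z_k$ is drawn.

Neither algorithm needs $v_\epsilon$, $L$ or $T$ as input.

*Remark.* Equation (14) of Papini et al. (2019) drops a normalization that is present in their equation (10), which amounts to multiplying the threshold by $t$. We follow their equation (10), as do Metelli et al. (2021). Our counterexample covers both readings.

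## 6. Regret Analysis

We express all bounds through
$$R_T(\ell):=(1+\epsilon)\,\|f\|_\infty\,T^{\frac1{1+\epsilon}}\,(v_\epsilon\ell)^{\frac\epsilon{1+\epsilon}}.$$
Under Assumption 1, both algorithms satisfy
$$b_t(x)\le\bar b_t:=\|f\|_\infty\left(\frac{v_\epsilon\ell_t}{t}\right)^a,\qquad \sum_{t=1}^T\bar b_t\le R_T(\ell_T).\tag{4}$$
The first inequality follows from $1/W\le\max_kM_k/t$ and (1). The second follows from $\ell_t\le\ell_T$ and $\sum_{t=1}^Tt^{-a}\le\int_0^Tt^{-a}\,\mathrm dt$.

**Theorem 2.** *Let the $\mathcal X_t$ be deterministic, finite and nonempty, with $\sum_{t\ge1}(1+|\mathcal X_t|)\delta_t\le\delta$. Let $\eta_t=\mu(x^*)-\max_{x\in\mathcal X_t}\mu(x)$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 satisfies $\Delta_t\le\eta_t+4\bar b_t$ for all $t\ge1$. Consequently,*
$$\mathit{Regret}(T)\le\Delta_0+\sum_{t=1}^T\eta_t+4R_T(\ell_T).$$

The next three corollaries are exactly the bounds of P2–P4, with $4$ in place of $2\sqrt2+\frac53$. Each concerns Algorithm 2 under Assumption 1 and holds with probability at least $1-\delta$.

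### 6.1. Discrete arm set

**Corollary 1.** *If $|\mathcal X|=K$, $\mathcal X_t=\mathcal X$ and $\delta_t=\frac{3\delta}{\pi^2t^2K}$, then*
$$\mathit{Regret}(T)\le\Delta_0+4R_T\!\left(2\log T+\log\frac{\pi^2K}{3\delta}\right).$$

### 6.2. Compact arm set

Divide $[-D,D]^d$ into $(dt^2)^d$ equal cubes. Let $\mathcal X_t$ contain one arm from each cube that meets $\mathcal X$.

**Corollary 2.** *Under Assumption 2, with $\delta_t=\frac{6\delta}{\pi^2t^2(1+d^dt^{2d})}$,*
$$\mathit{Regret}(T)\le\Delta_0+\frac{\pi^2LD}{6}+4R_T\!\left(2(d+1)\log T+d\log d+\log\frac{\pi^2}{3\delta}\right).$$

### 6.3. Discretization

For $\kappa\ge2$, let $\tau_t=\lceil t^{1/\kappa}\rceil$. Divide $[-D,D]^d$ into $\tau_t^d$ equal cubes, and let $\mathcal X_t$ be the grid of their centers. As in P4, the grid points are taken to be arms.

**Corollary 3.** *Under Assumption 2, with $\delta_t=\frac{6\delta}{\pi^2t^2(1+\tau_t^d)}$,*
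$$\mathit{Regret}(T)\le\Delta_0+\frac{\kappa}{\kappa-1}LDd\,T^{1-\frac1\kappa}+4R_T\!\left(\Big(2+\frac d\kappa\Big)\log T+d\log2+\log\frac{\pi^2}{3\delta}\right).$$

### 6.4. The original algorithm

With finitely many arms, the dependence of $\Phi_t$ on the data can be handled by a union bound over its possible values.

**Theorem 3.** *Under Assumption 1, in the setting of Corollary 1, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathit{Regret}(T)\le\Delta_0+(K+4)\,R_T\!\left(2\log T+\log\frac{\pi^2K}{3\delta}\right).$$

Theorem P2 claims an absolute constant in place of $K+4$. The next result excludes even a power of $\log K$.

**Theorem 4.** *Let $\epsilon=1$ and $T\ge10$. In each setting below, there is an instance with payoffs in $\{0,1\}$ and $v_1=18$, and an initial arm, for which Algorithm 1 has*
$$\mathbb P\big(\mathit{Regret}(T)\ge T/6\big)\ge1-3/\sqrt T.$$

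1. *The arm set has $K=T^3+1$ elements, $\mathcal X_t=\mathcal X$, and $\delta_t$ is as in Corollary 1.*
2. *The arm set is $[-1,1]^d$ with $d=1+\lceil3\log_2T\rceil$, Assumption 2 holds with $L=\frac12$, $\mathcal X_t=\mathcal X$, and $\delta_t$ is as in Corollary 2.*
3. *The instance is that of item 2, and $\mathcal X_t,\delta_t$ are as in Corollary 3 with $\kappa=2$.*

For $\delta=\frac12$, Theorems P2, P3 and P4 would respectively bound these regrets by $\mathcal O(\sqrt T\log T)$ with probability at least $\frac12$. All three therefore fail for large $T$.

The construction associates a suboptimal arm with each rewarding outcome. Observing the outcome leads the algorithm to play that arm. This raises $\Phi_t$ at the outcome so much that the observation contributes almost nothing to the estimate of the optimal arm.

## 7. Related Works

**Exponential moments.** Bounding the exponential of a transformed sample by a low-order expression in the sample is the method of Catoni (2012). Chen et al. (2021) extended it to moments of order below two, and Wang & Ramdas (2023) to sequential data with predictable coefficients. Lemma 1 adapts this method to the case where only the importance weight is truncated. The bound $e^y\le1+y+(e-2)y^2$ is standard (e.g., Auer et al., 2002).

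**Robust importance sampling.** Weight truncation was studied by Ionides (2008). The threshold of Papini et al. (2019) builds on Bubeck et al. (2013), and Metelli et al. (2021) continue the bias–variance analysis of the same estimator. The closest short proof we know is that of Gabbianelli et al. (2024), for the implicit exploration estimator. It treats a fixed behavioral policy and nonnegative rewards, with a different tool for each tail. Sakhi et al. (2024) obtain related bounds through logarithmic smoothing.

**Adaptive sampling.** Cornuet et al. (2012) observed that adaptation biases the balance heuristic. Montenegro et al. (2025) call this *cross-time bias* and avoid it in policy gradient estimation by using a separate denominator for each sample. We know of no earlier counterexample to P2–P4.

**Bandits with shared outcomes.** The design of Algorithm 2 is close to that of Sen et al. (2018), whose sample weights and clipping levels also depend on pairwise divergences. Their clipped estimator discards large weights and requires an exponential moment, while their median-of-means estimator requires a second moment. Eldowa et al. (2024) bound the expected regret of EXP4 in terms of the chi-squared capacity of a finite policy set. The optimism step in Theorem 2 is the usual one. Our confidence and discretization schedules come from Papini et al. (2019), who follow Srinivas et al. (2010).

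## 8. Conclusion

One exponential inequality proves the concentration theorem behind OPTIMIST. Once each sample is weighted against its own sampling distribution and the index is maximized over finite sets, it also gives all three regret bounds. The original algorithm does not satisfy those bounds in their stated generality. Our counterexamples depend on the horizon and are not Gaussian, so they leave open the regret of the original algorithm on a fixed compact family of Gaussian hyperpolicies.

## A. Proofs

### A.1. Concentration

**Proof of Lemma 1.** The exponential series gives $e^y\le1+y+(e-2)y^2$ for $|y|\le1$. For $u\ge0$, $|g|\le1$ and $m=\min\{1,u\}$, it follows that
$$e^{mg}\le1+ug+(u-m)+m^2=1+ug+\min\{u,u^2\}\le1+ug+u^{1+\epsilon}.$$
If $g\ge0$, then $mg\le ug$ and $m^2\le u^{1+\epsilon}$, so $e^{mg}\le1+ug+(e-2)u^{1+\epsilon}$.

Let $Y_k$ and $A_k$ be the $k$-th summands on the left and right of (2). Integrating the scalar inequality against $q_k$ gives
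$$\mathbb E\left[e^{Y_k}\mid z_0,\dots,z_{k-1}\right]\le1+A_k\le e^{A_k}.$$
Since $A_k$ is determined by $z_0,\dots,z_{k-1}$, successive conditioning yields $\mathbb E\exp\sum_k(Y_k-A_k)\le1$. Markov's inequality gives (2). ∎

**Proof of Theorem 1.** Apply Lemma 1 with $u_k=p/(M\Phi)$, set to zero where $\Phi=0$, and $g=\pm f/\|f\|_\infty$. Since $\sum_kq_k=N\Phi$, the identities (1) turn (2) into
$$\pm\frac{N(\breve\mu-\mu)}{M\|f\|_\infty}\le\gamma\ell+\ell,\tag{5}$$
that is, $\pm(\breve\mu-\mu)\le(1+\gamma)b$. ∎

### A.2. Regret upper bounds

**Proof of Theorem 2.** Fix $t$ and $x$. Apply Lemma 1 at level $\delta_t$ with $q_k=p_{x_k}$, $u_k=p_x/(M_kp_{x_k})$ and $g=\pm f/\|f\|_\infty$. This is allowed because $u_k$ depends on the data only through $x_k$. By (1), for each sign, with probability at least $1-\delta_t$,
$$\pm\big(\breve\mu_t(x)-\mu(x)\big)\le\frac{2\|f\|_\infty\ell_t}{W}=2b_t(x).\tag{6}$$
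For every $t$, require (6) with the plus sign at all $x\in\mathcal X_t$, and with the minus sign at one fixed maximizer $x_t^*$ of $\mu$ on $\mathcal X_t$. The total failure probability is at most $\sum_t(1+|\mathcal X_t|)\delta_t\le\delta$. When no failure occurs,
$$\mu(x^*)-\eta_t=\mu(x_t^*)\le B_t(x_t^*)\le B_t(x_t)\le\mu(x_t)+4b_t(x_t).$$
Both claims now follow from (4). ∎

**Proof of Corollaries 1–3.** Each schedule satisfies $(1+|\mathcal X_t|)\delta_t\le6\delta/(\pi^2t^2)$, so Theorem 2 applies. In each case, $\ell_T$ is at most the displayed argument of $R_T$, since $1+y\le2y$ and $\lceil y\rceil\le2y$ for $y\ge1$. It remains to sum the $\eta_t$.

In Corollary 1, $\eta_t=0$.

In Corollary 2, each cube has diameter $2D/t^2$ in the norm $\|\cdot\|_1$. Hence
$$\sum_{t\ge2}\eta_t\le2LD\left(\frac{\pi^2}6-1\right)\le\frac{\pi^2LD}6.$$
The term $\eta_1$ is not needed, because $\ell_1>1$ and $v_\epsilon\ge1$ give $\Delta_1\le2\|f\|_\infty\le4\bar b_1$.

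In Corollary 3, $\eta_t\le LDd/\tau_t\le LDd\,t^{-1/\kappa}$, and $\sum_{t=1}^Tt^{-1/\kappa}\le\frac\kappa{\kappa-1}T^{1-1/\kappa}$. ∎

**Proof of Theorem 3.** The case $K=1$ is trivial. For $K\ge2$, we have $\ell_t\ge2\log(t+1)$.

The vector counting the plays of each arm before round $t$ has at most $(t+1)^{K-1}$ possible values. Fix one such vector, with corresponding mixture $\Phi$, and fix an arm $x$. Let $M=M_{t,\ell_t}(p_x\|\Phi)$. Put $u_k=p_x/(M\Phi)$ if $x_k$ has a positive count in the fixed vector, and $u_k=0$ otherwise. In the first case $p_{x_k}\le t\Phi$, so the integrability condition of Lemma 1 holds.

Apply the lemma with $g=\pm f/\|f\|_\infty$ at level $\delta_t/(t+1)^{K-1}$. A union bound over count vectors, arms, signs and rounds costs at most $\sum_t2K\delta_t\le\delta$. For the count vector that actually occurs, $\sum_{k<t}p_{x_k}=t\Phi$, and the computation leading to (5) gives
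$$|\breve\mu_t(x)-\mu(x)|\le\left(2+\frac{(K-1)\log(t+1)}{\ell_t}\right)b_t(x)\le\Gamma\,b_t(x),\qquad\Gamma:=\frac{K+4}2.$$
Since $\Gamma\ge3>c$,
$$\mu(x^*)\le B_t(x^*)+(\Gamma-c)\bar b_t\le B_t(x_t)+(\Gamma-c)\bar b_t\le\mu(x_t)+2\Gamma\,\bar b_t.$$
Summing with (4) completes the proof. ∎

### A.3. The counterexample

**Proof of Theorem 4.** Let
$$n=T^3,\qquad \alpha=\frac1{4n},\qquad s=\frac2{\sqrt n}.$$
Then $s^2/\alpha=16$, $s/\alpha=8T^{3/2}$ and $s<\frac1{12}$.

*Outcomes and arms.* The outcomes are $0,1,\dots,n$. Outcome $0$ pays $0$. The others, called *cells*, pay $1$. To obtain continuous densities, one can spread the mass of outcome $i$ uniformly over $[i,i+1)$, which changes no weight or divergence. There are two kinds of arms, each placing its remaining mass on $0$.

- The *decoy* $j\in\{1,\dots,n\}$ puts mass $\alpha+s$ on cell $j$ and $\alpha$ on every other cell. Its mean is $\frac14+s$.
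- The *flat arm* of mean $\theta\in[\frac14,\frac12]$ puts mass $\theta/n\le2\alpha$ on every cell.

In setting 1, take all the decoys and the flat arm of mean $\frac12$.

In settings 2 and 3, fix a surjection from $\{0,1\}^{d-1}$ onto the decoys. A point $x\in[-1,1]^d$ with first coordinate $x^{(1)}<\frac12$ represents the decoy assigned to $(\mathbb 1\{x^{(i)}>0\})_{i=2}^d$. A point with $x^{(1)}\ge\frac12$ represents the flat arm of mean
$$\tfrac14+s+(2x^{(1)}-1)\left(\tfrac14-s\right).$$
Thus $\mu$ is $\frac12$-Lipschitz. In setting 3, the grid contains every decoy for $t\ge2$. For $t=1$, it consists of the origin, which is a decoy.

In all settings, the optimal mean is $\frac12$, and we let $x_0$ be a decoy. All three schedules satisfy $\ell_t\ge\log(\pi^2t^2/3)$, so $\ell_1>1$ and $\ell_2>2$.

*Divergences.* Any mixture $\Phi$ of arms has $\Phi(0)\ge\frac12$ and $\Phi(i)\ge\alpha$ on every cell. Therefore
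$$d_2(p_{\rm flat}\|\Phi)\le2(1-\theta)^2+4\theta^2\le\tfrac32,\qquad d_2(p_j\|\Phi)\le\tfrac98+\tfrac14+2s+16\le18.\tag{7}$$
This verifies Assumption 1.

*The good event.* Let $E$ be the event that no cell occurs twice among $z_0,\dots,z_{T-1}$. Every arm gives mass at most $2T\alpha+s$ to any set of at most $T$ cells. Hence
$$\mathbb P(E^c)\le T(2T\alpha+s)=\frac1{2T}+\frac2{\sqrt T}\le\frac3{\sqrt T}.$$
From now on, we work on $E$.

*The induction.* At round $t$, call decoy $j$ and its cell *used* if that decoy occurs among $x_0,\dots,x_{t-1}$, and *fresh* otherwise. Call them *pending* if they are fresh and cell $j$ occurs among $z_0,\dots,z_{t-1}$. Let $h_t$ be the number of pending cells. We show, for $1\le t\le T$, that
$$x_0,\dots,x_{t-1}\text{ are decoys}\qquad\text{and}\qquad h_t\le\ell_t.\tag{8}$$
This holds at $t=1$. Suppose it holds at $t$. Then $\Phi_t(j)=\alpha$ on fresh cells and $\Phi_t(j)\ge\alpha+s/t$ on used cells. Moreover,
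$$d_2(p_j\|\Phi_t)=\left(\tfrac34-s+\sum_{i=1}^n\frac{\alpha^2}{\Phi_t(i)}\right)+\frac{2\alpha s+s^2}{\Phi_t(j)}.\tag{9}$$
The term in parentheses lies in $[0,1]$ and does not depend on $j$. So all fresh decoys have the same divergence, which is at least $16$. Used decoys have divergence at most $1+T(2\alpha+s)\le2$.

*Step 1: $x_t$ is a decoy.* In setting 3 with $t=1$, there is no other choice. Otherwise, a fresh decoy is available because $n>T$. Put $\omega=\sqrt{\ell_t/t}$. By (9), the index of a fresh decoy is at least $4c\,\omega$.

For a flat arm, a sample in a pending cell has weight at most $2$, and a sample in a used cell has weight at most $2\alpha t/s$. Even without truncation, its estimate is therefore at most
$$\frac{2h_t}{t}+\frac{2\alpha t}{s}\le2\omega+\frac1{4\sqrt t}\le3\omega,$$
where we used $h_t\le\min\{t,\ell_t\}\le\sqrt{t\ell_t}$. By (7), its index is at most $(3+c\sqrt{3/2})\,\omega<4c\,\omega$. Thus no flat arm is selected.

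*Step 2: $h_{t+1}\le\ell_{t+1}$ for $t<T$.* Each sample creates at most one pending cell. The claim is therefore immediate if $h_t=0$ or $t+1\le\ell_{t+1}$. The latter case includes $t=1$.

In the remaining case, a pending decoy $j$ is available and $\ell_t\le\ell_{t+1}<2t$. By (9), the common threshold $M$ of the fresh decoys satisfies $M\ge\sqrt{16t/\ell_t}>2$, and every used decoy has threshold at most $M/2$.

Compare $j$ with any decoy $i$ that is not pending. The bonus and the threshold of $j$ are at least those of $i$. Their truncated weights on the rewarding samples compare as follows.

- Outside cells $i$ and $j$, the untruncated weights agree, so the truncated weight for $j$ is at least that for $i$.
- Cell $j$ contains exactly one sample. Its truncated weight is $\min\{M,1+s/\alpha\}$ for $j$ and at most $1$ for $i$.
- Cell $i$ contains no sample if $i$ is fresh, and at most one if $i$ is used. In the latter case $\Phi_t(i)\ge(\alpha+s)/t$, so that sample has truncated weight at most $\min\{M/2,t\}$ for $i$.

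Since $M>2$ and $s/\alpha>t$,
$$\min\{M,\,1+s/\alpha\}>1+\min\{M/2,\,t\}.$$
Hence $B_t(j)>B_t(i)$. Together with Step 1, this shows that $x_t$ is a pending decoy. Playing it removes one pending cell, and $z_t$ adds at most one. Thus $h_{t+1}\le h_t\le\ell_{t+1}$, which completes the induction.

*Regret.* By (8) and Step 1 at $t=T$, only decoys are played on $E$. Therefore
$$\mathit{Regret}(T)=(T+1)\left(\tfrac14-s\right)\ge T/6.$$

Finally, Step 1 does not use the thresholds, and Step 2 uses only their ratios and the bound $M>2$. The proof is unchanged if all thresholds at round $t$ are multiplied by $t$, as in the remark of Section 5. ∎
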